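\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Ky Fan minimax inequality for quasiequilibria\\ without metrizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
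The existence theorem of Castellani, Giuli and Pappalardo for quasiequilibrium problems with a lower semicontinuous constraint map is extended from $\R^n$ to arbitrary compact convex subsets of Hausdorff locally convex spaces.
One local condition, which is automatic in $\R^n$, is added.
A lower semicontinuous map satisfies it if it has closed convex values in a weakly compact convex subset of any Banach space, or finite dimensional convex values in any compact convex set.
Maps satisfying the condition may have no continuous selection, even locally, so the proof rests on a new fixed point theorem.
Examples show that the condition cannot be omitted on any infinite dimensional set.
They also show that closed values are not enough on uncountable products of intervals, and need not be enough even when every value is metrizable.
\end{abstract}

\section{Introduction}

The minimax inequality of Ky Fan \cite{Fa72} solves the equilibrium problem on every compact convex subset of a Hausdorff topological vector space.
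In a quasiequilibrium problem the feasible set $K(x)$ depends on the unknown $x$.
When $K$ is both upper and lower semicontinuous, existence results are available in all locally convex spaces (see for instance \cite{CoZu18}).

Cubiotti \cite{Cu95,Cu97} showed that in $\R^n$ upper semicontinuity can be replaced by the closedness of the set of fixed points of $K$.
Castellani, Giuli and Pappalardo \cite[Theorem 3.1]{CaGiPa18} obtained a theorem of this kind, again in $\R^n$, which contains the Ky Fan inequality and also locates a solution.
Castellani and Giuli \cite{CaGi20} then treated compact sets in metrizable spaces by means of the inside points of a convex set.
In \cite{CaGi23} they applied a further variant of Michael's theorem, in which the ambient space need not be metrizable, to games with countably many players.

This line of work relies on continuous selections \cite{Mi56}.
So does the fixed point theorem of Wu \cite{Wu97} for lower semicontinuous maps with values in a compact metrizable set.
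The method has a known limit: by a result of M\"agerl \cite{Ma78}, the validity of Michael's theorem for maps into a compact convex set characterizes the metrizability of that set.
Selection theorems with nonmetrizable range exist for special domains, such as separable metrizable ones \cite{CoLi66,Ma87}.
Finite dimensional values have been treated for metric domains and Banach ranges \cite{GoMa18}.
The fixed point theorem of He and Yannelis \cite{HeYa17} needs no metrizability, but it assumes that the map locally contains a map with closed graph.
A lower semicontinuous map with closed convex values on a weakly compact convex subset of a nonseparable Hilbert space may have neither a selection nor such a submap (Example \ref{ex:noselection}).

The purpose of this paper is to prove the theorem of \cite{CaGiPa18} in a form which requires neither finite dimension, nor metrizability, nor the existence of selections.
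The result, Theorem \ref{th:main}, covers the finite dimensional case, the metrizable case with the inside point condition, and continuous constraint maps.
It also covers two cases which, as far as we know, are new even as fixed point statements: closed convex values in an arbitrary weakly compact convex subset of a Banach space, and finite dimensional convex values in an arbitrary compact convex set.
In the latter case the values need not be closed and their dimensions need not be bounded.

Section 2 collects the classical tools and introduces the class of maps we use.
Section 3 contains the fixed point theorem.
Section 4 contains the main theorem, sufficient conditions for its assumptions, and counterexamples.

\section{Basic concepts}

Throughout, $E$ is a real Hausdorff locally convex space with dual $E^*$, and $C\subseteq E$ is a nonempty compact convex set.
Compact spaces are Hausdorff and $\N=\{0,1,2,\dots\}$.
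The symbols $\inte_C$ and $\partial_C$ denote interior and boundary relative to $C$.

For a set-valued map $\Phi:X\rightrightarrows Y$ we write $\gph\Phi$ for its graph and, if $X\subseteq Y$, $\fix\Phi:=\{x:x\in\Phi(x)\}$.
The map is lower semicontinuous if
$$\Phi^{-1}(\Omega):=\{x\in X:\Phi(x)\cap\Omega\ne\emptyset\}$$
is open for every open set $\Omega$.
It has open lower sections if $\Phi^{-1}(\{y\})$ is open for every $y$.
A map has a property \emph{on} a subset of $X$ if its restriction has that property in the relative topology.

Lower semicontinuity is preserved by finite products, by taking closures of the values, and by intersection with a map having open graph.
A lower semicontinuous map defined on a closed subset of $X$ stays lower semicontinuous when it is extended by the value $Y$.

A closed face of a closed convex set $P$ is a closed convex subset which contains every segment of $P$ whose relative interior it meets.
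An inside point of $P$ is a point lying in no proper closed face.
Following \cite{Mi56}, $\mathcal D$ is the class of convex sets which contain all inside points of their closure.
A metrizable compact convex subset of a locally convex space embeds affinely in $\ell_2$, so \cite[Theorems 3.2$''$ and 3.1$'''$]{Mi56} give the following.

\medskip\noindent{\bf Michael selection Theorem.}
\emph{Let $\Phi$ be a lower semicontinuous map with nonempty convex values from a space $X$ to a metrizable compact convex subset of a locally convex space.
Then $\Phi$ has a continuous selection if $X$ is compact and the values are closed, or if $X$ is metrizable and the values belong to $\mathcal D$.}
\medskip

We also use the following results of \cite{Fa72} and \cite{AmLi68}.
An Eberlein compact is a space homeomorphic to a weakly compact subset of a Banach space.

\medskip\noindent{\bf Ky Fan minimax inequality.}
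\emph{If $h:C\times C\to\R$ vanishes on the diagonal, is upper semicontinuous in the first variable and is quasiconvex in the second, then some $x\in C$ satisfies $h(x,y)\ge0$ for all $y\in C$.}

\medskip\noindent{\bf Amir--Lindenstrauss Theorem.}
\emph{Every Eberlein compact is homeomorphic to a subset of some $c_0(\Gamma)$ with the topology of pointwise convergence.}
\medskip

Here $c_0(\Gamma)$ consists of the $y\in\R^\Gamma$ such that $\{\gamma:|y_\gamma|\ge\eps\}$ is finite for every $\eps>0$.
Compact metrizable spaces and finite products of Eberlein compacts are Eberlein compacts.
So is the unit ball of $L^\infty(\mu)$ with the weak$^*$ topology, for any finite measure $\mu$.
This ball is not metrizable when $L^1(\mu)$ is nonseparable.

\begin{definition}\label{def:tame}
Let $X\subseteq C$.
A map $\Psi:X\rightrightarrows C$ is \emph{elementary} if it is lower semicontinuous, has nonempty convex values and is of one of the following types:
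\begin{enumerate}
\item[(a)] every value is finite dimensional;
\item[(b)] the values are closed and all lie in one convex Eberlein compact $D\subseteq C$;
\item[(c)] the graph is closed in $X\times C$.
\end{enumerate}
A map $\Phi:X\rightrightarrows C$ is \emph{tame} if, whenever an open set $\Omega$ meets $\Phi(x)$, there are a neighborhood $U$ of $x$ in $X$ and an elementary map $\Psi:U\rightrightarrows C$ such that $\Psi(x')\subseteq\Phi(x')\cap\Omega$ for all $x'\in U$.
\end{definition}

Tame maps are lower semicontinuous and may have empty values.
The type of $\Psi$ may vary with $x$ and $\Omega$.

\begin{lemma}\label{le:local}
Let $\Psi$ be elementary and let an open set $\Omega$ meet $\Psi(x_0)$.
Then, on a neighborhood of $x_0$, the map $\Psi\cap\Omega$ contains an elementary map of the same type as $\Psi$.
If all values of $\Psi$ have the same finite dimension, then near $x_0$ it contains a continuous function, which is an elementary map of type {\rm(c)}.
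\end{lemma}
\noindent{\bf Proof.}
Take an open convex set $V$ which meets $\Psi(x_0)$ and satisfies $\cl V\subseteq\Omega$.
Put $\Psi':=\Psi\cap\cl V$ on $\Psi^{-1}(V)$.
By convexity $\Psi(x)\cap V$ is dense in $\Psi'(x)$.
Hence $\Psi'$ is lower semicontinuous, and it is elementary of the same type as $\Psi$.

Suppose that all values of $\Psi$ have dimension $m$. Then so do those of $\Psi'$.
Choose $y_0,\dots,y_m\in\Psi'(x_0)$ and a continuous linear map $p:E\to\R^m$ such that the points $p(y_j)$ are affinely independent, and let $b$ be their barycenter.
By lower semicontinuity, $b$ is interior to $p(\Psi'(x))$ for all $x$ in a neighborhood $U$ of $x_0$.
For these $x$ the map $p$ is injective on $\aff\Psi'(x)$, so there is a unique $\varphi(x)\in\Psi'(x)$ with $p(\varphi(x))=b$.

Fix $x_1\in U$ and affinely independent $z_0,\dots,z_m\in\Psi'(x_1)$.
For $x$ close enough to $x_1$ there are $z'_j\in\Psi'(x)$ in prescribed small neighborhoods of the $z_j$.
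Then $\varphi(x)=\sum_jt_jz'_j$, where the $t_j$ are the barycentric coordinates of $b$ with respect to the points $p(z'_j)$.
This expression is continuous in $(z'_j)$ and equals $\varphi(x_1)$ at $(z_j)$.
Thus $\varphi$ is continuous at $x_1$.
\qed

\begin{proposition}\label{pr:tame}
Let $X\subseteq C$.
A lower semicontinuous convex-valued map $\Phi:X\rightrightarrows C$ is tame in each of the following cases:
\begin{enumerate}
\item[\rm i)] its values are finite dimensional,
\item[\rm ii)] $C$ is an Eberlein compact and the values are closed,
\item[\rm iii)] its graph is closed,
\item[\rm iv)] it has open lower sections,
\item[\rm v)] $C$ is metrizable and the values belong to $\mathcal D$.
\end{enumerate}
Restrictions and arbitrary unions of tame maps are tame, and so is the intersection of a tame map with a map having open graph.
\end{proposition}
\noindent{\bf Proof.}
In cases i)--iii) the map is elementary on the open set where it has nonempty values, and Lemma \ref{le:local} applies.
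In case iv) we may take a constant function as $\Psi$.

In case v), choose $V$ as in the proof of Lemma \ref{le:local}, and let $P:=\Phi(x)$ meet $V$.
The closure of $P\cap\cl V$ is $\cl P\cap\cl V$.
If $T$ is a proper closed face of $\cl P$, then $T\cap\cl V$ is a closed face of $\cl P\cap\cl V$.
It is proper, since otherwise $T$ would contain an initial piece of every segment of $\cl P$ issuing from a point of $P\cap V$, and hence all of $\cl P$.
So inside points of $\cl P\cap\cl V$ are inside points of $\cl P$, and $P\cap\cl V\in\mathcal D$.
The Michael selection Theorem now gives a continuous selection of $\Phi\cap\cl V$ on $\Phi^{-1}(V)$.

The assertions on restrictions and unions are immediate.
Finally, let $\Phi$ be tame, let $O$ have open graph, and let $y\in\Phi(x)\cap O(x)\cap\Omega$.
Choose a neighborhood $U'$ of $x$ and an open set $\Omega'$ with $y\in\Omega'\subseteq\Omega$ and $U'\times(\Omega'\cap C)\subseteq\gph O$.
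Then apply Definition \ref{def:tame} to $\Phi$ and $\Omega'$.
\qed

\section{Fixed point results}

The first result takes the place of a selection theorem.
It does not produce a map contained in $\Psi$.
It produces a map with closed graph which meets $\Psi$ at every point and avoids a prescribed closed set.
The proof uses truncation to countably many coordinates, a classical device for weakly compact sets (compare \cite{AmLi68,CoLi66}).
The function $\rho$ in it is an explicit form of the reflection arguments of set-theoretic topology (compare \cite{Ba91}).

\begin{proposition}\label{pr:transversal}
Let $A$ be a compact space and let $D$ be a convex Eberlein compact in a Hausdorff locally convex space.
Let $\Psi:A\rightrightarrows D$ be lower semicontinuous with nonempty closed convex values.
Let $R:A\rightrightarrows D$ have closed graph and satisfy $R(x)\cap\Psi(x)=\emptyset$ for all $x$.
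Then there is $\Sigma:A\rightrightarrows D$, with closed graph and convex values, such that
$$\Sigma(x)\cap\Psi(x)\ne\emptyset\quad\mbox{and}\quad\Sigma(x)\cap R(x)=\emptyset,\qquad\forall x\in A.$$
\end{proposition}
\noindent{\bf Proof.}
Identify $D$, as a topological space, with a subset of $c_0(\Gamma)$.
The coordinates $y\mapsto y_\gamma$ are continuous but need not be affine.
Convexity and linear functionals always refer to the original space.

\smallskip\noindent\emph{Step 1: countable data.}
Let $S\subseteq\Gamma$ and let $L$ be a set of continuous linear functionals.
An \emph{open box} is a subset of $D$ defined by finitely many inequalities $\phi>q$, $\phi<q$ or $|\phi|>q$, where $q$ is rational and $\phi$ is a coordinate from $S$ or an element of $L$.
A \emph{closed box} is defined in the same way by inequalities $\phi\ge q$ or $\phi\le q$.

Given an open box $U$, a closed box $Q$, a finite set $J\subseteq S$ and a rational $\eps>0$, consider the two families
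\begin{align}
W_B&:=\{x\in A:\mbox{some }y\in\Psi(x)\cap U\mbox{ has }|y_\gamma|>\eps\mbox{ for some }\gamma\in B\},\label{eq:fam1}\\
W_B&:=\{x\in A:\mbox{every }y\in R(x)\cap Q\mbox{ has }|y_\gamma|>\eps\mbox{ for some }\gamma\in B\},\label{eq:fam2}
\end{align}
each indexed by the finite sets $B\subseteq\Gamma\setminus J$.
Both families increase with $B$.
The sets (\ref{eq:fam1}) are open by lower semicontinuity.
The sets (\ref{eq:fam2}) are open because their complements are projections of compact subsets of $\gph R$.

We choose countable sets $S$ and $L$, and a countable family $\W$ of open subsets of $A$ which contains $A$ and is closed under finite intersections, with the following properties.
\begin{enumerate}
\item[(P1)] Two points of $D$ on which all elements of $L$ agree have the same coordinates in $S$.
\item[(P2)] $\Psi^{-1}(U)\in\W$ for every open box $U$.
\item[(P3)] If $V,W_1,\dots,W_k\in\W$ and $\cl V\subseteq\bigcup_jW_j$, then there are $V_j\in\W$ with $\cl V_j\subseteq W_j$ and $V\subseteq\bigcup_jV_j$.
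\item[(P4)] For each family (\ref{eq:fam1}) or (\ref{eq:fam2}), the union $\bigcup_BW_B$ belongs to $\W$. If $V\in\W$ and $\cl V\subseteq\bigcup_BW_B$, then $\cl V\subseteq W_B$ for some finite $B\subseteq S\setminus J$.
\end{enumerate}
Each instance of these requirements involves finitely many objects already chosen and can be met by adding countably many new ones.
For (P1) this holds because, by the Stone--Weierstrass theorem, each coordinate is a uniform limit on $D$ of polynomials in linear functionals.
For (P3) and (P4) it follows from the regularity of $A$ and the compactness of $\cl V$.
Hence $S$, $L$ and $\W$ are obtained as unions of increasing sequences of countable sets, each stage meeting all the requirements raised by the previous one.

\smallskip\noindent\emph{Step 2: a function $\rho:A\to A$.}
For $W\in\W$ put
$$W^*:=\bigcup\{V\in\W:\cl V\subseteq W\}.$$
Fix $x\in A$ and consider the closed sets $\cl V$, where $x\in V\in\W$, together with the closed sets $A\setminus W$, where $W\in\W$ and $x\notin W^*$.
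They have the finite intersection property.
Otherwise $\cl V\subseteq W_1\cup\dots\cup W_k$ for some members of $\W$ with $x\in V$ and $x\notin W_j^*$ for all $j$, contrary to (P3).
Let $\rho(x)$ be a point of their intersection.
By construction $\rho(x)\in W$ if and only if $x\in W^*$.
Therefore
\begin{equation}\label{eq:rho}
\rho^{-1}(W)\mbox{ is an open subset of }W,\qquad\forall W\in\W.
\end{equation}
Moreover, for each family (\ref{eq:fam1}) or (\ref{eq:fam2}),
\begin{equation}\label{eq:reflect}
\rho(x)\in\bigcup_BW_B\quad\Rightarrow\quad x,\rho(x)\in W_{B'}\ \mbox{ for some finite }B'\subseteq S\setminus J.
\end{equation}
Indeed, in this case there is $V\in\W$ with $x\in V$ and $\cl V\subseteq\bigcup_BW_B$.
Both $x$ and $\rho(x)$ lie in $\cl V$, and (P4) applies.

\smallskip\noindent\emph{Step 3: truncation.}
Let $r:c_0(\Gamma)\to c_0(\Gamma)$ replace the coordinates outside $S$ by $0$.
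We claim that
\begin{equation}\label{eq:trunc}
r(\Psi(\rho(x)))\subseteq\Psi(\rho(x))\quad\mbox{and}\quad r(R(x))\subseteq R(\rho(x)),\qquad\forall x\in A.
\end{equation}

Put $P:=\Psi(\rho(x))$.
Take $y\in P$, an open box $U$ containing $y$ and a rational $\eps>0$.
Suppose that every $v\in P\cap U$ has $|v_\gamma|>\eps$ for some $\gamma\notin S$.
We construct distinct $\gamma_1,\gamma_2,\ldots\in S$ such that all the open boxes
$$U_n:=\{v\in U:|v_{\gamma_i}|>\eps\mbox{ for }1\le i\le n\}$$
meet $P$.
This is true for $U_0=U$.
If $U_n$ meets $P$, then by our supposition $\rho(x)$ belongs to a member of the family (\ref{eq:fam1}) associated with $U_n$, $J=\{\gamma_1,\dots,\gamma_n\}$ and $\eps$.
So (\ref{eq:reflect}) provides $\gamma_{n+1}\in S\setminus J$.
By compactness some $v\in P$ has $|v_{\gamma_i}|\ge\eps$ for all $i$, which is impossible in $c_0(\Gamma)$.
Hence some $v\in P\cap U$ has $|v_\gamma|\le\eps$ for all $\gamma\notin S$.
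Since $U$ and $\eps$ are arbitrary, $r(y)$ lies in the pointwise closure of the compact set $P$.
This proves the first inclusion.

Next let $y\in R(x)$ and suppose that $r(y)$ is outside the compact set $R(\rho(x))$.
Then a basic closed neighborhood of $r(y)$ in $c_0(\Gamma)$ misses $R(\rho(x))$.
Since $y$ and $r(y)$ agree on $S$, we obtain a closed box $Q$ containing $y$, a finite set $B\subseteq\Gamma\setminus S$ and a rational $\eps>0$ such that every $v\in R(\rho(x))\cap Q$ has $|v_\gamma|>\eps$ for some $\gamma\in B$.
The set $J:=\{\gamma\in S:|y_\gamma|>\eps\}$ is finite.
Applying (\ref{eq:reflect}) to the family (\ref{eq:fam2}) associated with $Q$, $J$ and $\eps$, we get $x\in W_{B'}$ with $B'\subseteq S\setminus J$.
As $y\in R(x)\cap Q$, it follows that $|y_\gamma|>\eps$ for some $\gamma\in S\setminus J$.
This contradicts the definition of $J$ and proves (\ref{eq:trunc}).

\smallskip\noindent\emph{Step 4: the map $\Sigma$.}
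Define $\pi:D\to\R^L$ by $\pi(y):=(\ell(y))_{\ell\in L}$.
The set $\pi(D)$ is compact, convex and metrizable, and it has a base of open sets whose preimages are open boxes.
By (P2) and (\ref{eq:rho}), the map $x\mapsto\pi(\Psi(\rho(x)))$ is lower semicontinuous, and every such basic set which meets $\pi(\Psi(\rho(x)))$ also meets $\pi(\Psi(x))$.
Both sets are nonempty, compact and convex.
In particular $\pi(\Psi(\rho(x)))\subseteq\pi(\Psi(x))$.

The Michael selection Theorem gives a continuous function $s$ with $s(x)\in\pi(\Psi(\rho(x)))$ for all $x$.
Put
$$\Sigma(x):=\{y\in D:\pi(y)=s(x)\}.$$
This map has closed graph and convex values, and $\Sigma(x)$ meets $\Psi(x)$.
Suppose that $y\in\Sigma(x)\cap R(x)$, and choose $v\in\Psi(\rho(x))$ with $\pi(v)=\pi(y)$.
By (P1) we have $r(v)=r(y)$.
By (\ref{eq:trunc}) this point lies in $\Psi(\rho(x))\cap R(\rho(x))$, a contradiction.
\qed

\medskip
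The following notion allows us to combine maps of different types.
Let $A\subseteq C$.
A \emph{descent bifunction} for $\Phi$ on $A$ is a continuous function $h:C\times C\to\R$, affine in the second variable and zero on the diagonal, such that
$$\inf_{y\in\Phi(x)}h(x,y)<0,\qquad\forall x\in A.$$
By the Ky Fan inequality, no map has a descent bifunction on the whole of $C$.
Below, partitions of unity on a compact set $A\subseteq C$ are extended continuously to $C$ when necessary.

\begin{lemma}\label{le:glue}
Let $A\subseteq C$ be compact, let $G:A\rightrightarrows C$ be lower semicontinuous with nonempty values, and let $d:A\to\N$ be a lower semicontinuous function.
Suppose that, whenever $O:A\rightrightarrows C$ has open graph and convex values and $G\cap O$ has nonempty values, the map $G\cap O$ has a descent bifunction on each compact set on which $d$ is constant.
Then $G$ has a descent bifunction on $A$.
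\end{lemma}
\noindent{\bf Proof.}
We construct maps $O_0\supseteq O_1\supseteq\cdots$ as in the statement, open sets $N_n\subseteq A$ and bifunctions $h_n$ such that
$$\{d\le n\}\subseteq N_0\cup\dots\cup N_n,\qquad h_n(x,y)<0\quad\mbox{for }x\in N_n,\ y\in O_{n+1}(x).$$
Start with $O_0(x):=C$.
At stage $n$ the set $B:=\{d\le n\}\setminus\bigcup_{k<n}N_k$ is compact, possibly empty, and $d=n$ on it.
Let $h_n$ be a descent bifunction for $G\cap O_n$ on $B$.
The set of $x\in A$ such that $h_n(x,y)<0$ for some $y\in G(x)\cap O_n(x)$ is open and contains $B$.
Choose an open set $N_n\supseteq B$ whose closure lies in it, and define
$$O_{n+1}(x):=\left\{\begin{array}{ll}
\{y\in O_n(x):h_n(x,y)<0\} & \mbox{ if }x\in\cl N_n,\\
O_n(x) & \mbox{ otherwise.}
\end{array}\right.$$
This map has open graph and convex values, and $G\cap O_{n+1}$ has nonempty values.

By compactness $A=N_0\cup\dots\cup N_m$ for some $m$.
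Take a subordinate partition of unity $(\theta_n)$ and put $h(x,y):=\sum_{n\le m}\theta_n(x)h_n(x,y)$.
Then $h(x,y)<0$ for every $x\in A$ and every $y$ in the nonempty set $G(x)\cap O_{m+1}(x)$.
\qed

\begin{proposition}\label{pr:descent}
Let $A\subseteq C$ be compact and let $\Phi:A\rightrightarrows C$ be tame, with nonempty convex values and without fixed points.
Then $\Phi$ has a descent bifunction on $A$.
\end{proposition}
\noindent{\bf Proof.}
\emph{Step 1.}
We first prove the assertion with tameness replaced by the following assumption: near each point of $A$, the map $\Phi$ contains a finite convex combination, with continuous coefficients, of elementary maps of types (b) and (c).

A partition of unity and the convexity of the values give closed sets $U_1,\dots,U_k\subseteq A$, elementary maps $\Psi_i$ on $U_i$, and continuous functions $\lambda_i\ge0$ on $A$, vanishing outside $U_i$ and with sum $1$, such that
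\begin{equation}\label{eq:comb}
G(x):=\sum_{i=1}^k\lambda_i(x)\Psi_i(x)\subseteq\Phi(x),\qquad\forall x\in A.
\end{equation}
A term with $\lambda_i(x)=0$ is understood to be $\{0\}$.

Say that $\Psi_1,\dots,\Psi_l$ are of type (b), with values in $D_1,\dots,D_l$, and that the others are of type (c).
For $i\le l$ extend $\Psi_i$ to $A$ by the value $D_i$.
Then $\Psi:=\Psi_1\times\dots\times\Psi_l$ is lower semicontinuous with nonempty closed convex values in the convex Eberlein compact $D:=D_1\times\dots\times D_l$, which is a single point if $l=0$.
For $i>l$ the map $\lambda_i\Psi_i$ has compact graph, namely a continuous image of $\gph\Psi_i\cup(\{\lambda_i=0\}\times C)$.
Hence the map $H:A\times D\rightrightarrows C$ given by
$$H(x,y):=\sum_{i\le l}\lambda_i(x)y_i+\sum_{i>l}\lambda_i(x)\Psi_i(x)$$
has compact graph, and so does $R(x):=\{y\in D:x\in H(x,y)\}$.

If $y\in\Psi(x)$ then $H(x,y)\subseteq\Phi(x)$, so $R(x)\cap\Psi(x)=\emptyset$.
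Take $\Sigma$ from Proposition \ref{pr:transversal} and put
$$T(x):=\bigcup_{y\in\Sigma(x)}H(x,y).$$
The map $T$ has compact graph and convex values.
Moreover $T(x)$ meets $\Phi(x)$ and does not contain $x$.

For each $x\in A$ the Hahn--Banach theorem gives $\ell\in E^*$ with $\ell(z-x)<0$ for all $z\in T(x)$.
Since $\gph T$ is compact, the same $\ell$ works at all points near $x$.
A partition of unity therefore yields a bifunction $h(x,z)=\sum_j\theta_j(x)\ell_j(z-x)$ which is negative on $\gph T$.
It is a descent bifunction for $\Phi$ on $A$.

\smallskip\noindent\emph{Step 2.}
Now let $\Phi$ be tame.
We again obtain (\ref{eq:comb}), with all three types allowed, and we fix one type for each $\Psi_i$.
The map $G$ has nonempty convex values.
It is lower semicontinuous, as one sees by extending each $\Psi_i$ by the value $C$.
Define
$$d_i(x):=\left\{\begin{array}{ll}
0 & \mbox{ if }\lambda_i(x)=0,\\
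1+\dim\Psi_i(x) & \mbox{ if }\lambda_i(x)>0\mbox{ and }\Psi_i\mbox{ is of type (a)},\\
1 & \mbox{ otherwise.}
\end{array}\right.$$
Affine independence is an open condition, so each $d_i$ is lower semicontinuous.
We verify the assumption of Lemma \ref{le:glue} for $G$ and $d:=\sum_id_i$.

Let $O$ be as in that lemma, let $d$ be constant on a compact set $B$, and let $x_0\in B$.
Near $x_0$ we have $d_i\ge d_i(x_0)$ for every $i$.
Hence all the $d_i$ are constant on a neighborhood $U$ of $x_0$ in $B$.
In particular the set $I:=\{i:\lambda_i(x)>0\}$ does not depend on $x\in U$.
Choose $y_i\in\Psi_i(x_0)$, $i\in I$, with $\sum_{i\in I}\lambda_i(x_0)y_i\in O(x_0)$.
After shrinking $U$, there are open sets $\Omega_i\ni y_i$ such that
$$\sum_{i\in I}\lambda_i(x)(\Omega_i\cap C)\subseteq O(x),\qquad\forall x\in U.$$
The maps $\Psi_i$ of type (a), $i\in I$, have values of constant dimension on $U$.
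So, by Lemma \ref{le:local}, near $x_0$ in $B$ each $\Psi_i\cap\Omega_i$ contains an elementary map $\Psi'_i$ of type (b) or (c).
There $G\cap O$ contains $\sum_{i\in I}\lambda_i\Psi'_i$.

Since $G\cap O$ has convex values and no fixed point, Step 1 gives a descent bifunction for it on $B$.
By Lemma \ref{le:glue} there is a descent bifunction for $G$, and hence for $\Phi$, on $A$.
\qed

\begin{theorem}\label{th:fixed}
Let $G:C\rightrightarrows C$ be lower semicontinuous with nonempty convex values.
Suppose that, for some lower semicontinuous function $d:C\to\N$, the map $G$ is tame on each set $\{d=n\}$.
Then $G$ has a fixed point.
\end{theorem}
\noindent{\bf Proof.}
Suppose not.
Let $O$ be as in Lemma \ref{le:glue} with $A=C$, and let $d$ be constant on a compact set $B$.
The map $G\cap O$ is tame on $B$ by Proposition \ref{pr:tame}, so it has a descent bifunction on $B$ by Proposition \ref{pr:descent}.
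Lemma \ref{le:glue} then gives a descent bifunction for $G$ on $C$, contrary to the Ky Fan inequality.
\qed

\medskip
Taking $d=0$ and using Proposition \ref{pr:tame}, we obtain the following.

\begin{corollary}\label{co:fixed}
A lower semicontinuous map $G:C\rightrightarrows C$ with nonempty convex values has a fixed point if its values are finite dimensional, or if they are closed and $C$ is an Eberlein compact.
\end{corollary}

The next example shows that such a map need not have a continuous selection.
It need not even contain locally a map with closed graph and nonempty values, as is required in \cite{HeYa17}.

\begin{example}\label{ex:noselection}
Let $\Gamma$ be uncountable, let $D$ be the closed unit ball of $\ell_2(\Gamma)$ with the weak topology, and let $C:=D\times[0,1]$.
Denote the unit vectors by $e_\alpha$, and take an orthonormal family $(u_{\alpha\beta})$ indexed by the two-element subsets $\{\alpha,\beta\}$ of $\Gamma$.
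Define
$$K(x):=\left\{\begin{array}{ll}
\{(0,1)\} & \mbox{ if }x=(0,0),\\
{}[e_\alpha,e_\beta]\times\{1\} & \mbox{ if }x=(u_{\alpha\beta},0),\\
D\times\{1\} & \mbox{ otherwise.}
\end{array}\right.$$
The points in the first two cases form a closed set whose only nonisolated point is $(0,0)$.
Every neighborhood of $0$ contains all but finitely many $e_\alpha$, and so meets all but finitely many of the segments $[e_\alpha,e_\beta]$.
Hence $K$ is lower semicontinuous.
Its values are closed and convex, and $\fix K=D\times\{1\}$ is closed.

Suppose that near $(0,0)$ it contains a map $T$ with nonempty values and closed graph.
After discarding finitely many indices we can choose $(y^{\alpha\beta},1)\in T(u_{\alpha\beta},0)$ for all pairs.
Since the graph is closed and $D$ is compact, for each $\alpha$ only finitely many $\beta$ satisfy $y^{\alpha\beta}_\alpha\ge1/2$.
Let $N$ be a countably infinite set of indices.
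As $\Gamma$ is uncountable, some $\beta\notin N$ satisfies $y^{\alpha\beta}_\alpha<1/2$ for all $\alpha\in N$.
Then $y^{\alpha\beta}_\beta>1/2$ for infinitely many $\alpha$, a contradiction.
\end{example}

\section{Existence results}

Let $f:C\times C\to\R$ vanish on the diagonal and let $K:C\rightrightarrows C$.
The quasiequilibrium problem is
\begin{equation}\label{eq:qep}
\mbox{find }x\in K(x)\mbox{ such that }f(x,y)\ge0\mbox{ for all }y\in K(x).
\end{equation}
Put
$$F(x):=\{y\in C:f(x,y)<0\}.$$
Thus $x$ solves (\ref{eq:qep}) exactly when $x\in\fix K$ and $F(x)\cap K(x)=\emptyset$.
In our main result $C$ is still an arbitrary nonempty compact convex subset of a Hausdorff locally convex space.

\begin{theorem}\label{th:main}
Let $K$ be a lower semicontinuous map with nonempty convex values and with a closed set of fixed points.
Let the following conditions hold:
\begin{enumerate}
\item[\rm i)] $F(x)$ is convex for every $x\in\fix K$,
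\item[\rm ii)] $F$ is lower semicontinuous on $\fix K$,
\item[\rm iii)] $F\cap K$ is lower semicontinuous on $\partial_C\fix K$,
\item[\rm iv)] the maps $F$, $F\cap K$ and $K$ are tame on $\inte_C\fix K$, $\partial_C\fix K$ and $C\setminus\fix K$, respectively.
\end{enumerate}
Then {\rm(\ref{eq:qep})} has a solution $x$ such that either $x\in\partial_C\fix K$ or $f(x,y)\ge0$ for all $y\in C$.
\end{theorem}
\noindent{\bf Proof.}
We use the auxiliary map introduced in \cite{CaGiPa18},
$$G(x):=\left\{\begin{array}{ll}
F(x) & \mbox{ if }x\in\inte_C\fix K,\\
F(x)\cap K(x) & \mbox{ if }x\in\partial_C\fix K,\\
K(x) & \mbox{ if }x\in C\setminus\fix K.
\end{array}\right.$$
A point at which $G$ is empty belongs to $\fix K$ and has the required properties.
Suppose that there is no such point.

The map $G$ has convex values.
It is tame, and in particular lower semicontinuous, on each of the open sets $\inte_C\fix K$ and $C\setminus\fix K$, and therefore on their union.
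Let $x\in\partial_C\fix K$ and let an open set $\Omega$ meet $G(x)=F(x)\cap K(x)$.
For $x'$ near $x$, the set $\Omega$ meets $K(x')$.
By ii) it meets $F(x')$ if $x'\in\fix K$, and by iii) it meets $F(x')\cap K(x')$ if $x'\in\partial_C\fix K$.
In every case it meets $G(x')$, so $G$ is lower semicontinuous on $C$.

Let $d:=0$ on the closed set $\partial_C\fix K$ and $d:=1$ elsewhere.
By iv) and Theorem \ref{th:fixed} there is $x\in G(x)$.
This point must belong to $\fix K$, and hence $x\in F(x)$.
Then $f(x,x)<0$, a contradiction.
\qed

\begin{remark}
By Proposition \ref{pr:tame}, condition iv) follows from the other assumptions when $C\subseteq\R^n$.
In that case Theorem \ref{th:main} is \cite[Theorem 3.1]{CaGiPa18}, together with the location of a solution given there.
Condition iv) is also automatic when $C$ is metrizable and the values of the three maps belong to $\mathcal D$, which is the kind of assumption used in \cite{CaGi20}.
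For $K(x)=C$ the theorem contains the Ky Fan inequality in every Hausdorff locally convex space, because upper semicontinuity of $f(\cdot,y)$ gives $F$ open lower sections.
\end{remark}

\begin{remark}
On the diagonal the proof uses only $f(x,x)\ge0$ for $x\in\fix K$.
Moreover, (\ref{eq:qep}) is solvable if i)--iv) hold with $F$ replaced by some map $H$ such that $F\cap K\subseteq H\subseteq F$.
To see this, apply the theorem to the bifunction equal to $-1$ on $\gph H$ and to $0$ elsewhere.
The choice $H=F\cap K$ gives the corresponding extension of \cite[Lemma 3.1]{Cu95}.
\end{remark}

We now give two consequences whose statements do not involve tameness.
The first applies to every weakly compact convex subset of a Banach space, all topological notions then referring to the weak topology.
For $\eps>0$ put $F_\eps(x):=\{y\in C:f(x,y)<-\eps\}$.

\begin{theorem}\label{th:eberlein}
Let $C$ be an Eberlein compact, let $K$ be lower semicontinuous with nonempty closed convex values, and let $\fix K$ be closed.
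Let $f(x,\cdot)$ be quasiconvex for every $x\in\fix K$.
Then {\rm(\ref{eq:qep})} has a solution under either of the following conditions:
\begin{enumerate}
\item[\rm i)] $F$ has open lower sections on $\fix K$, and $\{(x,y)\in\partial_C\fix K\times C:f(x,y)<0\}$ is open in $\partial_C\fix K\times C$;
\item[\rm ii)] $f(x,\cdot)$ is lower semicontinuous for every $x\in\fix K$ and, for every $\eps>0$, the maps $F_\eps$ and $F_\eps\cap K$ are lower semicontinuous on $\fix K$ and $\partial_C\fix K$, respectively.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.}
By Proposition \ref{pr:tame}, $K$ is tame.
In view of Theorem \ref{th:main} it suffices to show that $F$ is tame on $\fix K$ and that $F\cap K$ is tame on $\partial_C\fix K$.
Under i), the first map has open lower sections and the second is the intersection of a tame map with a map having open graph.
Under ii), for $x\in\fix K$ we have
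$$F(x)=\bigcup_{\eps>0}\cl F_\eps(x),\qquad F(x)\cap K(x)=\bigcup_{\eps>0}\cl(F_\eps(x)\cap K(x)).$$
So on the respective sets both maps are unions of lower semicontinuous maps with closed convex values.
In either case Proposition \ref{pr:tame} applies.
\qed

\medskip
The same proof works under i) on an arbitrary $C$ when $K$ has closed graph.
The second consequence also holds on an arbitrary $C$, and needs neither a closed graph nor closed values.

\begin{theorem}\label{th:findim}
Let $K$ be lower semicontinuous with nonempty finite dimensional convex values, and let $\fix K$ be closed.
If conditions {\rm i)--iii)} of Theorem \ref{th:main} hold and $F$ has open lower sections on $\inte_C\fix K$, then {\rm(\ref{eq:qep})} has a solution.
\end{theorem}
\noindent{\bf Proof.}
The values of $K$ and of $F\cap K$ are finite dimensional.
So condition iv) of Theorem \ref{th:main} follows from cases i) and iv) of Proposition \ref{pr:tame}.
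\qed

\medskip
The remaining examples show why the restrictions in these results are needed.
In the first three, $K$ is lower semicontinuous with nonempty convex values and $\fix K=\emptyset$.
All assumptions of Theorem \ref{th:main} except iv) then hold for every $f$, and (\ref{eq:qep}) has no solution.
The first example uses the familiar device of two disjoint dense convex sets.
It shows that iv) can be omitted only if $C$ is finite dimensional.

\begin{example}
Let $C$ be infinite dimensional, and let $P$ be the convex hull of an affinely independent sequence $v_1,v_2,\dots$ in $C$.
Let $a$ be the affine function on $P$ with $a(v_n)=(-1)^nn$, and put $P^\pm:=\{y\in P:\pm a(y)>0\}$.
For $y\in P$ the points $y+n^{-1/2}(v_n-y)$ converge to $y$, and for large $n$ they lie alternately in $P^+$ and $P^-$.
So these two disjoint convex sets have the same closure.
The map equal to $P^-$ on $P^+$ and to $P^+$ elsewhere is therefore lower semicontinuous and has no fixed point.
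\end{example}

Closedness of the values is not enough on a general compact convex set.

\begin{example}\label{ex:cube}
Let $\Gamma$ be uncountable, let $C:=[0,1]^\Gamma$ with the product topology, and put
$$K(x):=\Big\{y\in C:\ \sum_{\gamma\in\Gamma}x_\gamma y_\gamma\le1,\ \mbox{ and }y_\gamma=1\mbox{ whenever }x_\gamma=0\Big\}.$$
The set $K(x)$ is closed and convex, and it contains the indicator function of $\{\gamma:x_\gamma=0\}$.

Fix $y\in K(x)$, a finite set $B\subseteq\Gamma$ and $t\in(0,1)$.
For $x'$ near $x$ we have $t\sum_{\gamma\in B}x'_\gamma y_\gamma\le1$, and $x'_\gamma>0$ for each $\gamma\in B$ with $x_\gamma>0$.
Define
$$y'_\gamma:=\left\{\begin{array}{ll}
1 & \mbox{ if }x'_\gamma=0,\\
ty_\gamma & \mbox{ if }x'_\gamma>0\mbox{ and }\gamma\in B,\\
0 & \mbox{ otherwise.}
\end{array}\right.$$
Then $y'\in K(x')$ and $|y'_\gamma-y_\gamma|\le1-t$ for $\gamma\in B$.
Hence $K$ is lower semicontinuous.
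A fixed point would have all its coordinates positive and would satisfy $\sum_\gamma x_\gamma^2\le1$, which is impossible because $\Gamma$ is uncountable.
\end{example}

Thus, for a single map, metrizability in the fixed point theorem of Wu \cite{Wu97} can be relaxed as in Corollary \ref{co:fixed} but cannot be deleted.
For the unit ball of $\ell_p(\Gamma)$, $1\le p\le\infty$, with the topology of pointwise convergence, the answer is complete.
Every lower semicontinuous self-map with nonempty closed convex values has a fixed point if and only if $p<\infty$ or $\Gamma$ is countable.
Indeed, in these cases the ball is an Eberlein compact, and otherwise it is affinely homeomorphic to the set $C$ of Example \ref{ex:cube}.

The graph of the map in Example \ref{ex:cube} is connected over every connected subset of $C$, since the map is lower semicontinuous with nonempty connected values.
So the example also rules out the statement in \cite[Theorem I]{Vo25}, according to which local submaps with connected graph would suffice for a fixed point.

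The next example shows that finite dimensional values in Theorem \ref{th:findim} cannot be replaced by compact metrizable ones.
It also explains why type (b) in Definition \ref{def:tame} requires one Eberlein compact containing all the values.

\begin{example}
Let $Q:=[-1,1]^{\N}$, with a compatible metric $\delta$, and let $C:=Q\times[-1,1]^Q$.
Take a locally finite continuous partition of unity $(\mu_n)_{n\in\N}$ on $(0,\infty)$ such that each $\mu_n$ vanishes near $0$.
For $q\in Q$ choose signs $\sigma_n(q)\in\{-1,1\}$ with $\sigma_n(q)q_n\le0$, and define continuous affine functions on $Q$ by
$$a_{q,0}(w):=1,\qquad a_{q,s}(w):=\sum_n\mu_n(s)\sigma_n(q)w_n\quad(s>0).$$
For $x=(z,t)\in C$ put $s_q(x):=\delta(z,q)+\max\{t_q,0\}$ and
$$\varphi_w(x):=\big(w,(a_{q,s_q(x)}(w))_{q\in Q}\big),\qquad K(x):=\{\varphi_w(x):w\in Q\}.$$
Every value of $K$ is affinely homeomorphic to $Q$.

Fix $x=(z,t)$ and let $w\in Q$ satisfy $w_n=\sigma_n(z)$ for all large $n$.
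Then $a_{z,s}(w)=1$ for all small $s\ge0$, while $s_q(x)>0$ for $q\ne z$.
Hence the selection $\varphi_w$ is continuous at $x$.
Such points $w$ are dense in $Q$, so $K$ is lower semicontinuous.

A fixed point $(z,t)$ would satisfy $t_z=a_{z,s}(z)$ with $s=\max\{t_z,0\}$.
This is impossible, since the right-hand side equals $1$ if $t_z\le0$ and is nonpositive if $t_z>0$.
\end{example}

Finally, tameness of $F$ is needed even for equilibrium problems on weakly compact sets, and there the inside point condition is no substitute for it.

\begin{example}
Let $\Gamma$ be uncountable, let $C:=\{x\in\ell_2(\Gamma):x\ge0,\ \|x\|\le1\}$ with the weak topology, and let $K(x):=C$.
For each $x$ choose $\gamma(x)$ with $x_{\gamma(x)}=0$, and put $f(x,y):=-y_{\gamma(x)}$.
Every $F(x)$ is convex, open and dense in $C$.
So i)--iii) of Theorem \ref{th:main} hold and there is no solution.
Each $x\in C$ lies in the proper closed face $\{y\in C:y_{\gamma(x)}=0\}$.
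Hence $C$ has no inside points, and all values of $F$ belong to $\mathcal D$.
\end{example}

\section{Conclusions}

The existence theorem of \cite{CaGiPa18}, including the location of a solution, holds on every compact convex subset of a Hausdorff locally convex space for tame maps.
In $\R^n$ tameness is no restriction.
In infinite dimension it allows closed convex constraints on all weakly compact convex subsets of Banach spaces, and finite dimensional convex constraints on all compact convex sets, although continuous selections may not exist.
The examples show that neither case extends to closed convex values on arbitrary compact convex sets.

We have not characterized the compact convex sets on which every lower semicontinuous self-map with nonempty closed convex values has a fixed point.
Corson compacts and weak$^*$ compact subsets of duals of Asplund spaces are natural next cases.
Noncompact domains under coercivity conditions also remain to be studied in this generality.

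\end{document}
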